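\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem,geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Delegation equals competition: a risk-neutral Kyle--Back equilibrium across dark and lit pools}
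\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a risk-neutral informed trader who splits her orders between a frictionless lit venue and several dark pools, while a competitive crowd sets the price from the lit flow alone. The pools fill at the lit mid-price, at Poisson times, against non-strategic counterparties. The trader also internalizes a client flow whose private rate takes finitely many values. The asset value has any non-degenerate law with a finite moment of some order larger than one. First, we prove that an equilibrium exists, in weak formulation, for every horizon and every dark capacity. Its pricing rule is unique among equilibria whose lit flow has a law equivalent to Wiener measure. Second, we show that the best public commitment to a trading and disclosure policy, made through a broker with the same venues, earns exactly the equilibrium profit. Both equal the value of a martingale transport problem. Finally, when the pools charge no fee, we prove that the time-averaged mean absolute pricing error increases strictly with dark capacity. If the mean of the asset value lies in its support, as in the Gaussian case, a large capacity makes this error larger than it would be if the price never moved.
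\end{abstract}

\section{Introduction}

\subsection{Informed trading and price impact}

In the model of Kyle \cite{Kyl85} and Back \cite{Bac92}, orders move the price because the market learns from them. The classical equilibrium is built from a Markovian pricing rule and an order flow that the market cannot predict. \cite{BCEL21} identifies the informed trader's profit with the value of an optimal transport problem, and \cite{ENV26} develops a primal--dual formulation under stochastic liquidity. \cite{QZ25} allows path-dependent pricing rules through a weak formulation. It proves existence and uniqueness for finitely many asset values, a trading cost and a short horizon. In all these models, every informed order enters the flow that the market observes.

\subsection{Dark pools and price discovery}

A dark pool uses the lit price without contributing to it. A trader with access to both venues therefore has a reason to keep that price wrong, as in the cash-settlement model of \cite{KS92}. With exogenous impact, optimal execution in dark pools is studied in \cite{KS14} and the resulting manipulations in \cite{KSS17}. The equilibrium effect on price discovery is disputed. It is negative in the Kyle-type model of \cite{Ye11} and positive under the conditions of \cite{Zhu14}; see also \cite{Ye16}. These models have very few trading rounds. \cite{CD22} studies internalization in continuous time, from the side of the liquidity providers. We are not aware of a solution of the continuous-time Kyle--Back model in which the informed trader herself has access to a mid-price dark pool.

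\subsection{Delegation and information privilege}

Our starting point is the work of Mastrolia and Wang \cite{MW25}. They consider dark pools with Poisson matching and random liquidity, internalization at the mid-price, and high-frequency traders who see only the lit flow. They define the value $\Delta$ of delegating to a broker rather than trading directly, and they leave its sign open. Price impact is exogenous in their model, and the crowd responds to the investor's expected inventory. The crowd thus draws no inference from what it sees, although this inference determines what hiding a trade is worth.

We keep their dark-pool mechanism and let the crowd learn. With equal access to venues, a broker can still offer commitment: he can be bound to a publicly known algorithm and disclosure policy. Delegation is then a Stackelberg problem and direct execution a Nash problem. These are different problems \cite[Remark 2.2]{QZ25}, and in the one-period Kyle model commitment is generically valuable \cite{BB25}.

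\subsection{Problem studied and main contributions}

Our trader is risk neutral and all counterparties other than the crowd are non-strategic. Unlike \cite{MW25}, we have no inventory penalty, bid--ask spread or exogenous impact. The asset value is non-constant with a moment of some order $q>1$, and the internalized rate takes finitely many values.

\subsubsection{Equilibrium with hidden trades}

Theorem~\ref{thm:exist} constructs an equilibrium with no restriction on the horizon or on the size of the pools. Theorem~\ref{thm:unique} shows that its pricing rule is unique among \emph{regular} equilibria, those whose lit flow has a law equivalent to Wiener measure. The lit flow need not be unpredictable: its conditional drift is exactly the opposite of the expected off-exchange flow.

The Markovian construction is not available here (Remark~\ref{rem:markov}). We solve instead a zero-sum game in which a fictitious player chooses a path-dependent pricing rule to minimize the trader's total profit. Bayes' rule is not imposed in this game. We recover it by shifting the pricing rule along Cameron--Martin directions. A bound on the posterior density then turns the saddle point into a trading strategy. Zero-sum games and optimization over price martingales were used for a different market mechanism by De Meyer \cite{DM10}.

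\subsubsection{The value of delegation}

Theorem~\ref{thm:deleg} proves that $\Delta=0$ before the broker's fee. For pools of capacity $\theta$ without fees, and no internalized flow, both regimes earn
\[
\max\ \E\Big[S_TW_T+\theta\int_0^T|S_T-S_t|\,dt\Big].
\]
Here $S$ is a martingale whose terminal law is that of the asset value, and $W$ is a Brownian motion in the same filtration. The first term is the martingale Benamou--Brenier objective of \cite{BBHK20}. The second integrates the forward-start straddle of \cite{HN12}.

\subsubsection{Market quality}

Theorem~\ref{thm:quality} gives a conservation law between lit price impact and off-exchange adverse selection. For pools without fees, it shows that dark capacity strictly raises the time-averaged mean absolute pricing error, for every prior in our class. As capacity grows, this error converges to the largest value that any public signal can produce, which is a Bayesian persuasion value in the sense of \cite{KG11}. When the mean of the asset value lies in its support, the limit is strictly larger than the error of a price that never moves.

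\medskip
Section~\ref{sec:overview} describes the market. Section~\ref{sec:model} gives the definitions and computes the trader's value against an arbitrary pricing rule. Sections~\ref{sec:direct} and~\ref{sec:deleg} treat direct and delegated execution. Section~\ref{sec:quality} studies market quality and solves an example, and Section~\ref{sec:conclusion} lists open questions.

\section{Overview of the market}\label{sec:overview}

There are three active participants.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{A trader} knows the terminal value $V$ of the asset. She also knows the constant signed rate $U$ at which a client sells to her at the mid-price. The case $U=0$ is allowed.
\item \textbf{A crowd of high-frequency traders} observes the total lit flow $Y$. Competition makes the mid-price equal to the crowd's conditional expectation of $V$.
\item \textbf{A broker} appears only under delegation. He receives the trader's information and follows a publicly known mandate.
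\end{itemize}
They have two kinds of venue.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{The lit market} pools the trader's orders, sent at rate $\nu$, with a Brownian noise flow $B$. Volumes are measured in units that make $B$ standard.
\item \textbf{The $M$ dark pools} match her signed orders $\ell^1,\dots,\ell^M$ at the mid-price, at random times and up to a random size. The crowd does not see these fills.
\end{itemize}

\section{Mathematical model}\label{sec:model}

\subsection{Market model}

The following assumption holds throughout.

\begin{assumption}\label{ass}
The pair $(V,U)$ has law $\pi$ on $\R\times\mathcal U$, where $\mathcal U\subset\R$ is finite. The value $V$ is not constant, and $\E|V|^q<\infty$ for some $q>1$.
\end{assumption}

Matching events in pool $i$ form a Poisson process of intensity $\lambda_i$, marked by independent liquidities $r$ with law $F_i$ on $(0,\infty)$. At such an event, an order $\ell^i$ is filled for $\sgn(\ell^i)\min(|\ell^i|,r)$ shares and pays a fee $\varepsilon_i\ge0$ per share. We use the convention $\sgn0=0$. Orders lie in $\mathcal L=\{\ell\in\R^M:\sum_i|\ell^i|\le\bar\ell\}$, where $\bar\ell<\infty$. Put $m_i(x)=\lambda_i\int\min(x,r)F_i(dr)$ and
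\[
f(x)=\max_{\ell\in\mathcal L}\sum_{i=1}^M m_i(|\ell^i|)\big(x\sgn\ell^i-\varepsilon_i\big),
\qquad
\theta=\max_{\ell\in\mathcal L}\sum_{i=1}^M m_i(|\ell^i|).
\]
Thus $f(x)\ge0$ is the best rate of dark profit when the asset is underpriced by $x$. We call $\theta$ the \emph{dark capacity}. Without fees, $f(x)=\theta|x|$.

Fix a Borel maximizer $\hat\ell(x)$, and let $g(x)=\sum_im_i(|\hat\ell^i(x)|)\sgn\hat\ell^i(x)$ be its expected signed fill rate. Adding the internalized flow gives the reward
\[
\varphi_u(x)=f(x)+ux .
\]
This function is convex and $\kappa$-Lipschitz, with $\kappa=\theta+\max_{u\in\mathcal U}|u|$, and
\begin{equation}\label{eq:subgrad}
\varphi_u(x')\ge\varphi_u(x)+\big(u+g(x)\big)(x'-x).
\end{equation}

Let $\Omega^0$ be the space of continuous paths on $[0,T]$ starting at zero. It carries the coordinate process $Y$, the Wiener measure $\PP^0$ and the augmented filtration $\mathbb F=(\cF_t)$. Let $\HH^p$ be the space of predictable processes $P$ with $\E^0[(\int_0^TP_t^2dt)^{p/2}]<\infty$. A \emph{pricing rule} is an element of $\HH=\bigcup_{p>1}\HH^p$. We identify rules that agree $dt\otimes\PP^0$-a.e., and choose versions that are predictable for the raw filtration. For bounded predictable $c$, set
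\[
\frac{d\PP^c}{d\PP^0}=\mathcal E\Big(\int_0^\cdot c_t\,dY_t\Big)_T,
\qquad
\cM_K=\{\PP^c:|c|\le K\}.
\]
These densities and their inverses have moments of every order, bounded uniformly over $\cM_K$. Under $\PP^c$, the Brownian motion $Y-\int_0^\cdot c_t\,dt$ has the martingale representation property in $\mathbb F$.

We first collect some standard facts. The compactness statement goes back to \cite{Ben71}.

\begin{lemma}\label{lem:drift}
On any filtered space $(\Omega,(\cK_t),\PP)$, let $X=W+\int_0^\cdot a_t\,dt$, where $W$ is a Brownian motion and $a$ is progressive with $|a|\le K$.
\begin{enumerate}
\item[(i)] The law of $X$ is $\PP^c$, where $c_t(X)=\E[a_t\mid\cF^X_t]$. The set $\cM_K$ is convex and compact for weak convergence. The map $\PP^c\mapsto\E^c[\xi]$ is continuous on it whenever $\xi\in L^p(\PP^0)$ with $p>1$.
\item[(ii)] For $t<T$ there is $C=C(K,T-t)$ such that $\PP(X_T\in I\mid\cK_t)\le C|I|$ for every interval $I$.
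\end{enumerate}
\end{lemma}

\begin{proof}
(i) By L\'evy's characterization, $X-\int c(X)dt$ is a Brownian motion in the filtration of $X$. Girsanov's theorem then identifies the law. Choosing one of two drifts by an initial coin toss gives convexity. For a sequence in $\cM_K$, the pairs formed by the Brownian part and the drift part are tight. In any limit $(W,A)$, the process $A$ is $K$-Lipschitz and $W$ is Brownian in the filtration of the pair. This gives compactness. For continuity, approximate $\xi$ in $L^p(\PP^0)$ by bounded continuous functions and use the uniform moment bounds.

(ii) Condition on an event of $\cK_t$. Fix $\delta>0$ and put $N(s)=\sup_{|I|=\delta}\PP(X_s\in I)\le1$. Let $p_\tau$ be the heat kernel, so that $\|p_\tau\|_\infty\le\tau^{-1/2}$ and $\|p'_\tau\|_1\le\tau^{-1/2}$. It\^o's formula for $r\mapsto(p_{s-r}*\mathbf 1_I)(X_r)$ yields
\[
N(s)\le\frac{\delta}{\sqrt{s-t}}+K\int_t^s\frac{N(r)}{\sqrt{s-r}}\,dr,\qquad t<s\le T.
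\]
Iterating this inequality gives $N(T)\le C\delta$.
\end{proof}

\begin{definition}[Strategies]
A strategy consists of a filtered space $(\Omega,\mathbb G=(\mathcal G_t),\PP)$ and a predictable process $(\nu,\ell)$ with values in $\R\times\mathcal L$. The space carries a $\mathcal G_0$-measurable pair $(V,U)\sim\pi$, a $\mathbb G$-Brownian motion $B$ and the $M$ marked $\mathbb G$-Poisson processes. We require that $\int_0^t\nu_s^2ds<\infty$ a.s.\ for $t<T$, and that the lit flow
\[
Y_t=B_t+\int_0^t\nu_s\,ds
\]
have a finite limit at $T$.
\end{definition}

For $t<T$, the law of $Y$ on $[0,t]$ is then absolutely continuous with respect to Wiener measure \cite[Theorem 7.4]{LS01}. Every pricing rule therefore defines a price process $P_t=P_t(Y)$. Let $J^i$ denote the cumulative signed fills in pool $i$. The trader's profit is
\[
\Pi=\lim_{t\uparrow T}\int_0^t(V-P_s)\nu_s\,ds+\int_0^TU(V-P_t)\,dt+\sum_{i=1}^M\int_0^T\big((V-P_t)\,dJ^i_t-\varepsilon_i|dJ^i_t|\big).
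\]
A strategy is \emph{admissible} for a price process if $\E[(\int_0^TP_t^2dt)^{1/2}]<\infty$ and the limit above exists a.s.\ and is integrable. The first condition excludes doubling strategies, as in \cite{Bac92}. By Lemma~\ref{lem:drift}, a strategy with bounded $\nu$ is admissible for every pricing rule.

\begin{definition}[Equilibrium]
An equilibrium is a pricing rule $P$ and an admissible strategy such that:
\begin{enumerate}
\item[(a)] the strategy maximizes $\E[\Pi]$ among all strategies admissible for the rule $P$;
\item[(b)] $P_t(Y)=\E[V\mid\cF^Y_t]$ for a.e.\ $t$.
\end{enumerate}
It is regular if the law of $Y$ on $[0,T]$ is equivalent to $\PP^0$.
\end{definition}

Regularity means that the lit histories possible in equilibrium are those that noise alone can produce. The classical equilibrium of \cite{Bac92} has this property.

\subsection{Trader's optimization problem}

For $P\in\HH$, define on $\Omega^0$
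\[
\Phi^P_t(v,u)=vY_t-\int_0^tP_s\,dY_s+\int_0^t\varphi_u(v-P_s)\,ds,
\qquad
\Gamma^P(v,u)=\esssup_{\PP^0}\Phi^P_T(v,u).
\]
We write $\Phi^P_t(v,u;X)$ when this functional is evaluated along a process $X$. Let $\cQ_K$ be the set of laws of $(V,U,Y)$ under which $(V,U)\sim\pi$ and the law of $Y$ belongs to $\cM_K$. Put
\[
\cQ=\bigcup_K\cQ_K,\qquad \cJ(P,Q)=\E^Q[\Phi^P_T(V,U)].
\]

\begin{lemma}\label{lem:best}
Let $P\in\HH$.
\begin{enumerate}
\item[(i)] Each $\Gamma^P(\cdot,u)$ is convex and lower semicontinuous, with values in $[0,\infty]$. Moreover, $\PP^0$-a.s., $\Phi^P_t(v,u)\le\Gamma^P(v,u)$ for all $(t,v,u)$.
\item[(ii)] The supremum of $\E[\Pi]$ over admissible strategies equals
\[
\sup_{Q\in\cQ}\cJ(P,Q)=\int\Gamma^Pd\pi .
\]
\item[(iii)] If a strategy is admissible and the law of $Y$ on $[0,T]$ is absolutely continuous with respect to $\PP^0$, then $\Phi^P_T(V,U)$ is integrable and $\E[\Pi]\le\E[\Phi^P_T(V,U)]$. Equality holds when $\ell_t=\hat\ell(V-P_t)$.
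\end{enumerate}
\end{lemma}

\begin{proof}
Let $P\in\HH^p$. Consider the probability densities on $\Omega^0$ that are Lipschitz functions of finitely many coordinates, bounded above and bounded away from zero. Choose a sequence of them whose closure in $L^{p/(p-1)}(\PP^0)$ contains all bounded densities. By the Clark--Ocone formula, they are the densities of measures $\PP^{c_k}$ with $c_k$ bounded. Since $\Phi^P_T(v,u)\in L^p(\PP^0)$,
\[
\Gamma^P=\sup_k\gamma_k,\qquad \gamma_k(v,u)=\E^{c_k}[\Phi^P_T(v,u)].
\]
Each $\gamma_k$ is convex and Lipschitz in $v$, which gives convexity and semicontinuity.

Under the constant drift $c=-u$, the process $\Phi^P(v,u)$ is a continuous submartingale starting at zero, because $f\ge0$. Hence $\Gamma^P(v,u)\ge0$ and $\sup_t\Phi^P_t(v,u)\le\Gamma^P(v,u)$ a.s. Apply this to the rational points and the endpoints of the domain of $\Gamma^P(\cdot,u)$. Continuity in $v$ on the interior of the domain gives (i).

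For an admissible strategy and $t<T$,
\begin{equation}\label{eq:profit}
\int_0^t(V-P_s)\nu_s\,ds+\int_0^t\varphi_U(V-P_s)\,ds=\Phi^P_t(V,U)-\int_0^t(V-P_s)\,dB_s .
\end{equation}
The last integral is a martingale on $[0,T]$ by the Burkholder--Davis--Gundy inequality. By the compensation formula, the expected off-exchange profit is at most $\E\int_0^T\varphi_U(V-P_t)dt$, with equality for $\ell_t=\hat\ell(V-P_t)$. Letting $t\uparrow T$ in \eqref{eq:profit} and then taking expectations gives (iii). Using (i) before passing to the limit gives $\E[\Pi]\le\int\Gamma^Pd\pi$ for every admissible strategy. Also $\cJ(P,Q)\le\int\Gamma^Pd\pi$ by (i).

Conversely, let type $(v,u)$ use $\hat\ell$ and the lit rate $c_k(Y)$, where $k\le n$ is the first index maximizing $\gamma_k(v,u)$. This strategy exists by Girsanov's theorem, has bounded rate, and has a law $Q\in\cQ$. It earns $\cJ(P,Q)=\int\max_{k\le n}\gamma_k\,d\pi$. Monotone convergence proves (ii).
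\end{proof}

The next lemma is the tool that will produce Bayes' rule.

\begin{lemma}[Shifting the order flow]\label{lem:shift}
Let $X=W+\int_0^\cdot a_t\,dt$ be as in Lemma~\ref{lem:drift}, and let $(V,U)\sim\pi$ be defined on the same space. For progressive $S$ with $\E\int_0^T|S_t|dt<\infty$, put
\[
G(S)=\E\int_0^T\big(\varphi_U(V-S_t)-a_tS_t\big)dt .
\]
\begin{enumerate}
\item[(i)] For $P\in\HH$, we have $\E[\Phi^P_T(V,U;X)]=\E[VX_T]+G(P(X))$.
\item[(ii)] If $a_t=-\E[U+g(V-S_t)\mid\cK_t]$ for a.e.\ $t$, then $S$ minimizes $G$.
\item[(iii)] Let $h$ be bounded and progressive, and put $X^\epsilon=X+\epsilon\int_0^\cdot h_t\,dt$. Suppose that, for all small $\epsilon>0$,
\[
G(P(X^\epsilon))\ge G(P(X)),\qquad
\E[\Phi^P_T(V,U;X^\epsilon)]\le\E[\Phi^P_T(V,U;X)].
\]
Then $\E\int_0^T(V-P_t(X))h_t\,dt\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\int P(X)dW$ is a martingale, by Lemma~\ref{lem:drift} and H\"older's inequality. Part (ii) follows by taking expectations in \eqref{eq:subgrad}. Applying (i) to $X^\epsilon$ gives
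\[
\E[\Phi^P_T(V,U;X^\epsilon)]=\E[VX_T]+G(P(X^\epsilon))+\epsilon\,\E\int_0^T(V-P_t(X^\epsilon))h_t\,dt .
\]
Under the hypotheses of (iii), the last expectation is nonpositive. It remains to show that $\E\int_0^T|P_t(X^\epsilon)-P_t(X)|dt\to0$. This is clear if $P$ is replaced by a bounded continuous function on $[0,T]\times\Omega^0$. Such functions approximate $P$ in $L^p(dt\otimes\PP^0)$ for some $p>1$. The resulting error is small uniformly in $\epsilon\in[0,1]$, since the laws of $X^\epsilon$ lie in one set $\cM_{K'}$.
\end{proof}

\begin{remark}[Markovian rules]\label{rem:markov}
The following formal calculation motivates our method and is not used later. Let $U=0$ and suppose $dP=\Lambda(t,P)(dY-c(t,P)dt)$. The HJB equation for the value $w$ of type $v$ requires
\[
w_p=\frac{p-v}{\Lambda},\qquad w_t+\tfrac12\Lambda^2w_{pp}-\Lambda c\,w_p+f(v-p)=0 .
\]
Differentiating the second equation in $p$ shows that $f'(v-p)$ must be affine in $v$ on the support of $V$. For $f(x)=\theta|x|$ with $\theta>0$, this fails as soon as the support has three points.
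\end{remark}

\section{Direct execution against a Bayesian crowd}\label{sec:direct}

\subsection{An auxiliary zero-sum game}

We call $(P,Q)\in\HH\times\cQ$ a \emph{saddle point} if
\[
\cJ(P,Q')\le\cJ(P,Q)\le\cJ(P',Q)\qquad\text{for all }(P',Q')\in\HH\times\cQ .
\]
We use Sion's theorem \cite{Sio58} in the following form. Take two convex subsets of topological vector spaces, one of them compact. If a real function is convex and lower semicontinuous in its first variable, and concave and upper semicontinuous in its second, then its inf-sup equals its sup-inf.

\begin{proposition}\label{prop:saddle}
A saddle point exists, and all saddle points have the same pricing rule $P$. At every saddle point, $Q\in\cQ_\kappa$, $\int\Gamma^Pd\pi<\infty$ and
\begin{equation}\label{eq:contact}
P_t=\E^Q[V\mid\cF_t]\ \text{ for a.e.\ }t,
\qquad
\Phi^P_T(V,U)=\Gamma^P(V,U)\quad Q\text{-a.s.}
\end{equation}
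\end{proposition}

\begin{proof}
Fix $K>\kappa$.

\textbf{Step 1: a compact game.} By Lemma~\ref{lem:drift}, $\cQ_K$ is convex and weakly compact. The function $\cJ$ is convex in $P$ and affine in $Q$. For $Q\in\cQ_K$ and $p>1$, Lemma~\ref{lem:shift}(i) gives
\begin{equation}\label{eq:lip}
|\cJ(P,Q)-\cJ(P',Q)|\le(K+\kappa)\,\E^Q\int_0^T|P_t-P'_t|\,dt\le C\|P-P'\|_{\HH^p}.
\end{equation}
Hence $\cJ(\cdot,Q)$ is weakly lower semicontinuous on $\HH^p$.

The function $\cJ(P,\cdot)$ is continuous on $\cQ_K$. Indeed, $\E^Q[VY_T]$ is continuous by uniform integrability, and $\E^Q\int P\,dY$ by Lemma~\ref{lem:drift}(i). For the remaining term, approximate $P$ by bounded continuous functions, as in the proof of Lemma~\ref{lem:shift}.

The set $\{|P|\le n\}$ is convex and weakly compact in $\HH^2$. By Sion's theorem, $\cJ$ has a saddle point $(P^n,Q^n)$ on $\{|P|\le n\}\times\cQ_K$.

\textbf{Step 2: Bayes' rule.} Let $\PP^c$ be the law of $Y$ under $Q^n$. We apply Lemma~\ref{lem:shift} in the filtration $\mathbb F$, with $X=Y$ and $a=c$. The rule $P^n$ minimizes $G$ over $\{|P|\le n\}$. Since $\varphi_u$ is $\kappa$-Lipschitz, this forces
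\begin{equation}\label{eq:boundary}
P^n=n\ \text{ on }\{c>\kappa\},\qquad P^n=-n\ \text{ on }\{c<-\kappa\}.
\end{equation}
Put $S_t=\E^{Q^n}[V\mid\cF_t]$. Let $\bar S$ be its truncation to $[-n,n]$, and take $h=\sgn(\bar S-P^n)$. By \eqref{eq:boundary}, $c\le\kappa$ where $h=1$, and $c\ge-\kappa$ where $h=-1$. Thus $|c+\epsilon h|\le K$ for $0<\epsilon\le K-\kappa$, and the law of $(V,U,Y^\epsilon)$ lies in $\cQ_K$. Also, $P^n(Y^\epsilon)$ is a predictable functional of $Y$ bounded by $n$.

The two saddle inequalities are therefore the two hypotheses of Lemma~\ref{lem:shift}(iii). We obtain
\[
\E^{Q^n}\int_0^T|\bar S_t-P^n_t|\,dt\le\E^{Q^n}\int_0^T(S_t-P^n_t)h_t\,dt\le0 .
\]
Hence $P^n=\bar S$.

\textbf{Step 3: removing the bound on prices.} By Doob's inequality, $\sup_t|P^n_t|$ is bounded in $L^q(Q^n)$, uniformly in $n$. By H\"older's inequality, $(P^n)$ is bounded in the reflexive space $\HH^p$ for a fixed $p\in(1,q)$. Along a subsequence, $P^n\to P$ weakly and $Q^n\to Q$ in $\cQ_K$. For bounded $P'$ and $Q'\in\cQ_K$,
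\[
\cJ(P,Q')\le\liminf_n\cJ(P^n,Q')\le\lim_n\cJ(P',Q^n)=\cJ(P',Q).
\]
By \eqref{eq:lip}, this extends to all $P'\in\HH$. Thus $(P,Q)$ is a saddle point on $\HH\times\cQ_K$.

\textbf{Step 4: removing the bound on drifts.} Step 2, without truncation, applies to any saddle point $(P,Q)$ on $\HH\times\cQ_K$. It gives $Q\in\cQ_\kappa$ and $P_t=\E^Q[V\mid\cF_t]$. If $(P',Q')$ is another one, then so is $(P',Q)$, as in every zero-sum game. Hence $P'=P$.

For $K'>K$, a saddle point on $\HH\times\cQ_{K'}$ has its law in $\cQ_\kappa$, so it is also one on $\HH\times\cQ_K$. The rule $P$ and the value of the game are therefore independent of $K>\kappa$. It follows that $(P,Q)$ is a saddle point on $\HH\times\cQ$. Conversely, a saddle point on $\HH\times\cQ$ is one on $\HH\times\cQ_K$ for large $K$.

Finally, Lemma~\ref{lem:best}(ii) gives $\int\Gamma^Pd\pi=\E^Q[\Phi^P_T(V,U)]<\infty$. Since $\Phi^P_T\le\Gamma^P$, the second identity in \eqref{eq:contact} follows.
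\end{proof}

From now on, $(P,Q)$ is any saddle point, $\Phi=\Phi^P$, $\Gamma=\Gamma^P$, and $\PP^c$ is the law of $Y$ under $Q$. We use the continuous version of the martingale $P$ and write
\begin{equation}\label{eq:lambda}
W=Y-\int_0^\cdot c_t\,dt,\qquad dP_t=\Lambda_t\,dW_t .
\end{equation}
The process $\Lambda$ is the price impact of a lit order, or Kyle's lambda.

\subsection{From the saddle point to a trading strategy}

The law $Q$ couples the trader's information with the lit flow. We must show that she can produce this coupling by trading at a finite rate before $T$.

\begin{lemma}\label{lem:posterior}
Under $Q$:
\begin{enumerate}
\item[(i)] for each $t<T$, the conditional law of $(V,U)$ given $\cF_t$ is a.s.\ absolutely continuous with respect to one deterministic $\sigma$-finite measure;
\item[(ii)] $P_T=V$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $u$. Let $I_u$ be the interior of the domain of $\Gamma(\cdot,u)$, and let the measure $\Gamma''_u$ be the second derivative of this function on $I_u$. Take $v_1<v_2$ in $I_u$ and work on the event $\{U=u,\ V\in[v_1,v_2]\}$.

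The convex function $\Phi_T(\cdot,u)$ lies below $\Gamma(\cdot,u)$ and touches it at $V$. A supporting line of the former at $V$ therefore supports the latter. Comparing both functions with this line gives
\[
0\le\Gamma(v_j,u)-\Phi_T(v_j,u)\le(v_2-v_1)\,\Gamma''_u([v_1,v_2]),\qquad j=1,2 .
\]
Consequently,
\[
\left|\frac{\Phi_T(v_2,u)-\Phi_T(v_1,u)}{v_2-v_1}-\frac{\Gamma(v_2,u)-\Gamma(v_1,u)}{v_2-v_1}\right|\le\Gamma''_u([v_1,v_2]).
\]
The second quotient is deterministic. The first equals $W_T+\int_0^Ta_s\,ds$ for an $\mathbb F$-predictable $a$ with $|a|\le2\kappa$. Lemma~\ref{lem:drift}(ii) yields
\[
Q\big(U=u,\ V\in[v_1,v_2]\mid\cF_t\big)\le2C\,\Gamma''_u([v_1,v_2]).
\]
This holds a.s.\ for all rational endpoints at once. It extends to open sets and then to Borel subsets of $I_u$. Since $\Gamma(V,U)<\infty$ a.s., it remains only to add Dirac masses at the finite endpoints of each domain.

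(ii) Call $(v,u)$ a contact point if $\Phi_T(v,u)=\Gamma(v,u)$. Fix rationals $b$ and $\delta>0$. Let $A$ be the set of paths that have one contact point with $v\le b-\delta$ and another with $v\ge b+\delta$. We show that $A$ is null.

Put $s=T-\tau$ and $\psi=\Phi_s-\Gamma$. For $|v-b|\ge\delta$,
\[
\Phi_T(v,u)-\Gamma(v,u)=\psi(v,u)+(v-b)\big(Y_T-Y_s+e(v,u)\big)+\xi .
\]
Here $\xi=\int_s^T(b-P_t)dY_t+\int_s^Tf(b-P_t)dt$ does not depend on $(v,u)$, and
\[
|e(v,u)|\le\eta_\tau:=\kappa\tau+\frac\kappa\delta\int_s^T|b-P_t|\,dt=O(\tau)\quad\text{a.s.}
\]
Define
\[
R^\pm(y)=\sup\big\{\psi(v,u)+(v-b)y:\ \pm(v-b)\ge\delta,\ u\in\mathcal U\big\}.
\]
These suprema can be taken over countable sets, so they are $\cF_s$-measurable. On $A$, we have $R^+(y)>-\xi\ge R^-(y)$ for $y>Y_T-Y_s+\eta_\tau$, and $R^-(y)>-\xi\ge R^+(y)$ for $y<Y_T-Y_s-\eta_\tau$. Thus the $\cF_s$-measurable variable $\inf\{y\in\mathbb Q:R^+(y)>R^-(y)\}$ is within $\eta_\tau$ of $Y_T-Y_s$ on $A$.

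Under $\PP^0$, this increment is Gaussian with variance $\tau$ and independent of $\cF_s$. The outer measure of $A$ is therefore at most $\PP^0(\eta_\tau>\tau^{2/3})+\tau^{1/6}$, which tends to zero. Hence, a.s., all contact points have the same first coordinate. By \eqref{eq:contact}, $V$ is a.s.\ a function of $Y$.
\end{proof}

\begin{theorem}[Existence of an equilibrium]\label{thm:exist}
Under Assumption~\ref{ass}, for every horizon $T$ and every family of dark pools, there is a regular equilibrium with pricing rule $P$. Its lit rate is a predictable functional of $(V,U,Y)$, and its dark orders are $\hat\ell(V-P_t)$. The price is continuous, $P_T=V$, and the expected profit is $\int\Gamma\,d\pi$.
\end{theorem}

\begin{proof}
Work under $Q$ and write $\zeta=(V,U)$. We use Jacod's theorem on initial enlargement \cite[Section 1 and Th\'eor\`eme 2.1]{Jac85}. Under the condition of Lemma~\ref{lem:posterior}(i), it provides conditional densities $\rho_t(z)$ of $\zeta$ with respect to $\pi$, for $t<T$, with the following properties. They are jointly measurable c\`adl\`ag $\mathbb F$-martingales, and neither $\rho(\zeta)$ nor $\rho_-(\zeta)$ vanishes. There is a jointly measurable predictable $k$ with $d\langle\rho(z),W\rangle_t=k_t(z)dt$, and
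\[
B_t=W_t-\int_0^t\frac{k_s(\zeta)}{\rho_{s-}(\zeta)}\,ds,\qquad t<T,
\]
is a local martingale in the filtration $\mathbb G$ obtained by adding $\zeta$ to $\mathbb F$ at time zero.

By L\'evy's characterization, $B$ is a $\mathbb G$-Brownian motion, and it extends to $T$. Thus $Y=B+\int_0^\cdot\nu_t\,dt$ with $\nu=c+k(\zeta)/\rho_-(\zeta)$. For each $z$ and $t<T$, the Kunita--Watanabe inequality gives $\int_0^tk_s(z)^2ds<\infty$ a.s. The joint law of $\zeta$ and the path up to $t$ is absolutely continuous with respect to the product of its marginals. Hence $\int_0^t\nu_s^2ds<\infty$ a.s.

Add independent marked Poisson processes and set $\ell_t=\hat\ell(V-P_t)$. Since $P\in\HH$ and $c$ is bounded, $\E^Q[(\int_0^TP_t^2dt)^{1/2}]<\infty$. By \eqref{eq:profit}, the lit profit has an integrable limit, so the strategy is admissible. By Lemma~\ref{lem:best} and \eqref{eq:contact}, it earns $\int\Gamma\,d\pi$ and is optimal. Bayes' rule is the first identity in \eqref{eq:contact}, and the law $\PP^c$ of $Y$ is equivalent to $\PP^0$.
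\end{proof}

\section{Delegated execution}\label{sec:deleg}

\subsection{The value of commitment}

Under delegation, the crowd knows the broker's policy and adjusts its inference to it. The broker may also release information, for instance by publishing dark fills or noisy signals about $V$.

\begin{definition}[Mandates]
A mandate is a strategy together with a public filtration $\mathbb K=(\cK_t)$ such that $\mathbb F^Y\subset\mathbb K\subset\mathbb G$. Trades take place at the left limits of $S_t=\E[V\mid\cK_t]$, and the strategy must be admissible for this price. To exclude doubling strategies, we also require
\[
Y=\widetilde W+\int_0^\cdot\bar\nu_t\,dt,\qquad \E\Big[|V|\int_0^T|\bar\nu_t|\,dt\Big]<\infty,
\]
for some $\mathbb K$-Brownian motion $\widetilde W$ and some $\mathbb K$-progressive $\bar\nu$.
\end{definition}

The last requirement holds with $\bar\nu_t=\E[\nu_t\mid\cK_t]$ if $\nu$ is bounded, or if $V$ and $\nu$ are square integrable. It also holds for the equilibrium of Theorem~\ref{thm:exist}, with $\mathbb K=\mathbb F^Y$ and $\bar\nu=c$.

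By a \emph{system} we mean any filtered space $(\Omega,\mathbb K,\PP)$ carrying a $\mathbb K$-Brownian motion $\widetilde W$ and a pair $(V,U)\sim\pi$. With $S_t=\E[V\mid\cK_t]$, its value is
\begin{equation}\label{eq:mot}
\E\Big[V\widetilde W_T+\int_0^T\varphi_U(V-S_t)\,dt\Big].
\end{equation}

\begin{proposition}\label{prop:mot}
The maximum of \eqref{eq:mot} over all systems is $\int\Gamma\,d\pi$, and the system $(\mathbb F,Q,W)$ attains it. For any maximizing system, put
\[
a_t=-\E[U+g(V-S_t)\mid\cK_t],\qquad X=\widetilde W+\int_0^\cdot a_t\,dt .
\]
Then $S=P(X)$ a.e.\ and $\Phi_T(V,U;X)=\Gamma(V,U)$ a.s.
\end{proposition}

\begin{proof}
Define $a$ and $X$ in this way for an arbitrary system. Lemma~\ref{lem:best}(i) and Lemma~\ref{lem:shift}(i)--(ii) give
\begin{equation}\label{eq:chain}
\int\Gamma\,d\pi\ge\E[\Phi_T(V,U;X)]=\E[VX_T]+G(P(X))\ge\E[VX_T]+G(S).
\end{equation}
The right-hand side equals \eqref{eq:mot}, because $\E[(V-S_t)a_t]=0$. Similarly, $\E^Q[(V-P_t)c_t]=0$, so the system $(\mathbb F,Q,W)$ has value $\cJ(P,Q)=\int\Gamma\,d\pi$.

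For a maximizing system, both inequalities in \eqref{eq:chain} are equalities. The first gives $\Phi_T(V,U;X)=\Gamma(V,U)$, so no bounded shift of the drift of $X$ increases $\Phi_T$. The second says that $P(X)$ minimizes $G$. Lemma~\ref{lem:shift}(iii), with $h=\sgn(S-P(X))$, gives $S=P(X)$.
\end{proof}

\begin{theorem}[Delegation equals competition]\label{thm:deleg}
Under Assumption~\ref{ass}, the following three numbers are equal:
\begin{enumerate}
\item[(a)] the maximal expected profit over all mandates;
\item[(b)] the expected profit in the equilibrium of Theorem~\ref{thm:exist};
\item[(c)] the maximum of \eqref{eq:mot} over all systems.
\end{enumerate}
In particular, the value of delegation before the broker's fee is $\Delta=0$.
\end{theorem}

\begin{proof}
The lit profit of a mandate is
\[
V\widetilde W_T-\int_0^TS_{t-}\,d\widetilde W_t+\int_0^T(V-S_t)\bar\nu_t\,dt-\int_0^T(V-S_{t-})\,dB_t .
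\]
The last three terms have mean zero. The expected off-exchange profit is at most $\E\int_0^T\varphi_U(V-S_t)dt$. Hence (a) is at most (c). Proposition~\ref{prop:mot} shows that (c) equals (b), and the equilibrium is itself a mandate.
\end{proof}

\subsection{Positive price impact and uniqueness}

Optimality under commitment also gives information about the equilibrium.

\begin{lemma}\label{lem:positive}
At every saddle point, $\Lambda>0$ holds $dt\otimes Q$-a.e.
\end{lemma}

\begin{proof}
Add to the filtration a Brownian motion $W'$ independent of $(V,U,Y)$. Let $A=\{\Lambda=0\}$ and
\[
\widetilde W=\int_0^\cdot\sgn(\Lambda_t)\,dW_t+\int_0^\cdot\mathbf 1_A\,dW'_t .
\]
The Brownian motions $W$ and $\widetilde W$ define two systems with the same price $S=P$ and the same process $a$. They satisfy $\E[VW_T]=\E\int_0^T\Lambda_t\,dt$ and $\E[V\widetilde W_T]=\E\int_0^T|\Lambda_t|\,dt$. The first system is a maximizer. Hence $\Lambda\ge0$, and the second is a maximizer too.

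By Proposition~\ref{prop:mot},
\[
VW_T-\int_0^TP_t\,dW_t+\int_0^T\big((V-P_t)a_t+\varphi_U(V-P_t)\big)dt=\Gamma(V,U),
\]
and the same identity holds with $\widetilde W$. Subtracting gives
\[
V\int_0^T\mathbf 1_A\,dW'_t-\int_0^T\mathbf 1_AP_t\,dW'_t=0 .
\]
Given $(V,U,Y)$, the left-hand side is Gaussian with variance $\int_0^T\mathbf 1_A(V-P_t)^2dt$. Thus $V=P_t$ a.e.\ on $A$.

Suppose that $A$ is not null. Then, for some $t<T$, we have $V=P_t$ on a non-null event $A_t\in\cF_t$. On this event $P$ is constant after $t$. Since $V$ is not constant, there is $(v,u)$ with $\Gamma(v,u)<\infty$ such that $A_t\cap\{P_t\ne v\}$ is not null. On the latter event,
\[
\Gamma(v,u)\ge\Phi_T(v,u)\ge\Phi_t(v,u)+(v-P_t)\big(Y_T-Y_t+u(T-t)\big).
\]
This is impossible, because $Y_T-Y_t$ is Gaussian and independent of $\cF_t$ under $\PP^0$.
\end{proof}

\begin{theorem}[Uniqueness and the consolidated flow]\label{thm:unique}
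Under Assumption~\ref{ass}, all regular equilibria have the same pricing rule, the same law of $(V,Y)$ and the same expected profit. In each of them, $Y-\int_0^\cdot c_t\,dt$ is an $\mathbb F^Y$-Brownian motion, and
\begin{equation}\label{eq:offset}
dP_t=\Lambda_t(dY_t-c_t\,dt),\qquad\Lambda>0,\qquad c_t=-\E\big[U+g(V-P_t)\mid\cF^Y_t\big].
\end{equation}
\end{theorem}

\begin{proof}
Take a regular equilibrium with rule $P'$, and let $Q'$ be the law of $(V,U,Y)$. Write $\Phi'=\Phi^{P'}$ and $\Gamma'=\Gamma^{P'}$. Lemma~\ref{lem:best} gives $\int\Gamma'd\pi=\E[\Pi]\le\E[\Phi'_T(V,U)]<\infty$. Therefore
\begin{equation}\label{eq:contact2}
\Phi'_T(V,U)=\Gamma'(V,U)\quad Q'\text{-a.s.}
\end{equation}

\textbf{Step 1: changing the law of the lit flow.} For bounded predictable $b$, let $Q^b$ give $Y$ the law $\PP^b$ and keep the $Q'$-conditional law of $(V,U)$ given $Y$. By regularity, $Q^b$ is well defined and equivalent to $Q'$.

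Put $\beta_t=\E^{Q'}[U+g(V-P'_t)\mid Y]$, where the conditioning is on the whole path. Then $|\beta|\le\kappa$. For bounded predictable $Z$ and $\PP^b\in\cM_\kappa$, consider
\[
\E^b\Big[\int_0^TZ_t\,dY_t+\int_0^TZ_t\beta_t\,dt\Big]=\E^b\int_0^TZ_t(b_t+\beta_t)\,dt .
\]
This is linear and continuous in $Z$ for the supremum norm, and affine and continuous in $\PP^b$. For each $Z$, it is nonnegative at $b=\kappa\sgn Z$. By Sion's theorem and compactness, one $b$ makes it nonnegative for all $Z$, hence zero for all $Z$. For this $b$,
\begin{equation}\label{eq:b}
b_t=-\E^{Q^b}[U+g(V-P'_t)\mid\cF_t].
\end{equation}

\textbf{Step 2: a saddle point for another prior.} Let $\pi^b$ be the law of $(V,U)$ under $Q^b$, and put $Y^\pm_t=Y_t\pm t$. By \eqref{eq:contact2}, $\Phi'_T(V,U;Y^\pm)\le\Phi'_T(V,U;Y)$. Writing $\mathcal I=\int_0^TP'_t\,dY_t$, this implies
\[
\pm TV\le\mathcal I(Y^\pm)-\mathcal I(Y)+\kappa\int_0^T|P'_t(Y^\pm)-P'_t(Y)|\,dt .
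\]
The right-hand sides belong to $L^p(\PP^b)$ for some $p>1$. Since $\pi^b$ is equivalent to $\pi$, it satisfies Assumption~\ref{ass}.

By \eqref{eq:b} and Lemma~\ref{lem:shift}(ii), $P'$ minimizes $\cJ(\cdot,Q^b)$. By \eqref{eq:contact2}, $\cJ(P',Q^b)=\int\Gamma'd\pi^b$. Hence $(P',Q^b)$ is a saddle point for the prior $\pi^b$. Proposition~\ref{prop:saddle} and Lemma~\ref{lem:positive}, applied to that prior, give $dP'_t=\Lambda'_t(dY_t-b_t\,dt)$ with $\Lambda'>0$.

\textbf{Step 3: the two priors coincide.} By the definition of equilibrium, $P'$ is also a martingale under the equivalent measure $Q'$. Thus $Y-\int_0^\cdot b_t\,dt=\int_0^\cdot dP'_t/\Lambda'_t$ is a $Q'$-local martingale, and hence a Brownian motion. By Lemma~\ref{lem:drift}(i), the law of $Y$ under $Q'$ is $\PP^b$. So $Q'=Q^b$ and $\pi^b=\pi$.

It follows that $(P',Q')$ is a saddle point for $\pi$, and $P'=P$. Comparing with \eqref{eq:lambda} gives $\Lambda'=\Lambda$ and $b=c$. Lemma~\ref{lem:posterior}(ii) gives $V=P_T$, which determines the law of $(V,Y)$. The profit is $\int\Gamma\,d\pi$, and \eqref{eq:b} is the last identity in \eqref{eq:offset}.
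\end{proof}

\section{Market quality}\label{sec:quality}

\subsection{Price impact and price discovery}

All expectations in this section are taken in a regular equilibrium unless stated otherwise. Without fees, the law of $(V,Y)$, the pricing rule and the profit depend on the pools only through $\theta$. In that case, define
\[
\Err(\theta)=\frac1T\,\E\int_0^T|V-P_t|\,dt,\qquad
\Cost(\theta)=\E\int_0^T\big(\Lambda_t+U(V-P_t)\big)dt .
\]
The first is the average absolute pricing error. The second is the cumulative lit price impact plus the loss of the internalized client. The trader's profit is $\Cost(\theta)+\theta T\Err(\theta)$, so neither quantity depends on the choice of regular equilibrium. Finally, let
\[
\overline{\Err}=\sup_{\mathsf s}\E\big|V-\E[V\mid\mathsf s]\big|,
\]
where the supremum is over all signals, that is, all random variables $\mathsf s$ defined jointly with $(V,U)$.

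\begin{theorem}[Effect of dark capacity]\label{thm:quality}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] There is a constant $\bar\Lambda$ such that, for a.e.\ $t$,
\[
\E[\Lambda_t]+2\,\E[\varphi_U(V-P_t)]=\bar\Lambda .
\]
\item[(ii)] If the pools charge no fee, then $\Err$ is strictly increasing and $\Cost$ is strictly decreasing on $[0,\infty)$. There is $C$, depending only on $\pi$ and $T$, such that
\[
\overline{\Err}-\frac C\theta\le\Err(\theta)\le\overline{\Err}\qquad\text{for all }\theta>0 .
\]
\item[(iii)] If in addition $\E[V]$ belongs to the support of $V$, then $\Err(\theta)>\E|V-\E[V]|$ for all large $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: changing the clock.} Let $k$ be a bounded Borel function with $\int_0^Tk_t\,dt=0$. For small $|\epsilon|$, put $\tau(t)=\int_0^t(1+\epsilon k_s)ds$. Define a system by
\[
\cK_{\tau(t)}=\cF_t,\qquad\widetilde W_{\tau(t)}=\int_0^t\sqrt{1+\epsilon k_s}\,dW_s .
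\]
Its value \eqref{eq:mot} is
\[
\int_0^T\Big(\sqrt{1+\epsilon k_t}\;\E[\Lambda_t]+(1+\epsilon k_t)\,\E[\varphi_U(V-P_t)]\Big)dt .
\]
By Proposition~\ref{prop:mot}, its derivative at $\epsilon=0$ vanishes. Since $k$ is arbitrary, this proves (i).

\textbf{Step 2: strict monotonicity.} Let $\theta\ne\theta'$. Suppose that the equilibrium system for $\theta'$ also maximizes \eqref{eq:mot} for $\theta$. Step 1 then applies to this system with both capacities. Subtracting the two identities shows that $\E|V-P_t|$ is a.e.\ constant. But this function is continuous, positive at $0$ and zero at $T$, a contradiction. Therefore
\[
\Cost(\theta)+\theta T\Err(\theta)>\Cost(\theta')+\theta T\Err(\theta').
\]
Adding the inequality with $\theta$ and $\theta'$ exchanged gives $(\theta'-\theta)(\Err(\theta')-\Err(\theta))>0$. For $\theta<\theta'$, the displayed inequality then gives $\Cost(\theta)>\Cost(\theta')$.

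\textbf{Step 3: large capacity.} The history up to $t$ is a signal, so $\Err(\theta)\le\overline{\Err}$. By H\"older's inequality, there is $C_0$ such that every system satisfies
\[
\Big|\E\Big[V\widetilde W_T+\int_0^TU(V-S_t)\,dt\Big]\Big|\le C_0 .
\]
Compare the equilibrium with the system generated by a signal $\mathsf s$, revealed at time zero, and an independent Brownian motion. We get
\[
C_0+\theta T\Err(\theta)\ge-C_0+\theta T\,\E\big|V-\E[V\mid\mathsf s]\big| .
\]
Taking the supremum over $\mathsf s$ completes (ii).

\textbf{Step 4: a signal that increases the error.} We show that $\overline{\Err}>\E|V-\E[V]|$. Assume $\E[V]=0$, let $\pi_V$ be the law of $V$, and put $s_0=\E[\sgn V]>-1$. Let $\mu$ be a probability measure with mean $b$ and bounded density with respect to $\pi_V$.

For small $\epsilon>0$, there is a binary signal whose posterior is $\mu$ with probability $\epsilon$, and $(\pi_V-\epsilon\mu)/(1-\epsilon)$ otherwise. The second posterior has mean $b_\epsilon=-\epsilon b/(1-\epsilon)$. Since $\E|V-b_\epsilon|\ge\E|V|-s_0b_\epsilon$, the error of this signal is at least
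\[
\E|V|+\epsilon\Big(\int\big(|v-b|-|v|\big)\mu(dv)+s_0b\Big)-O(\epsilon^2).
\]
Choose $w>0$ in the support of $V$. For $\mu=(1-\alpha)\delta_0+\alpha\delta_w$, the bracket equals $\alpha w(1+s_0-2\alpha)$, which is positive for small $\alpha>0$. Now replace the Dirac masses by $\pi_V$ conditioned on small neighborhoods of $0$ and $w$. The bracket stays positive, and $\mu$ has a bounded density. Hence $\overline{\Err}>\E|V|$, and (iii) follows from (ii).
\end{proof}

\subsection{An explicit illustration}

\begin{proposition}\label{prop:binary}
Let $V=\pm1$ with equal probabilities, $U=0$ and $f(x)=\theta|x|$ with $\theta>0$. Define
\[
\chi(t,z)=-\frac1{2\theta}\log\E^0\big[e^{-2\theta|z+Y_{T-t}|}\big],
\qquad dZ_t=dY_t-\theta\chi_z(t,Z_t)\,dt,\quad Z_0=0 .
\]
The regular equilibrium has price $P_t=\chi_z(t,Z_t)$, lit drift $c_t=-\theta P_t$ and expected profit $\theta T+\chi(0,0)$. For $t<T$,
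\[
\Lambda_t\le\frac1{2\theta(T-t)},\qquad\operatorname{Var}(P_t)\le\frac{t}{4\theta^2T(T-t)} .
\]
\end{proposition}

\begin{proof}
For $t<T$, the function $\chi$ is smooth, $|\chi_z|<1$ and $\chi_t+\frac12\chi_{zz}=\theta\chi_z^2$. Its terminal value is $|z|$. Define $P$ and $c$ as in the statement. Under $\PP^c$, we have $dZ_t=dW_t-2\theta P_t\,dt$, so It\^o's formula gives $dP_t=\chi_{zz}(t,Z_t)dW_t$. Thus $P$ is a bounded martingale from $0$ to $\sgn Z_T$. Set $V=\sgn Z_T$, which has the required law, and let $Q$ be the joint law.

Since $g(V-P_t)=\theta V$, Lemma~\ref{lem:shift}(ii) shows that $P$ minimizes $\cJ(\cdot,Q)$. It\^o's formula also gives $\int_0^TP_t\,dY_t=|Z_T|-\chi(0,0)$. For $v=\pm1$ we have $|v-P_t|=1-vP_t$, and hence
\[
\Phi^P_T(v,0)=vZ_T-|Z_T|+\theta T+\chi(0,0).
\]
This is maximal when $v=\sgn Z_T$. So $(P,Q)$ is a saddle point with the stated value.

Finally, $-2\theta\chi(t,z)+z^2/(2(T-t))$ is the logarithm of a Laplace transform, hence convex in $z$. This bounds $\Lambda=\chi_{zz}$. Integrating $\Lambda^2$ gives the bound on the variance.
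\end{proof}

\paragraph*{Financial insights.}
By \eqref{eq:offset}, only the consolidated flow is unpredictable. When the crowd expects the trader to be selling off-exchange, it expects her to be buying on the lit market at the same rate. In the binary example, this holds the price near its initial level until a final window of length of order $\theta^{-2}$, however long the horizon.

With $U=0$ and no fees, Theorem~\ref{thm:quality}(i) reads $\E[\Lambda_t]=\bar\Lambda-2\theta\,\E|V-P_t|$. Expected impact is highest at the close, and its shortfall earlier in the day measures the pricing error. More dark capacity lowers cumulative lit impact and raises the pricing error. A deep lit market can therefore be a sign of poor price discovery.

Part (iii) concerns the absolute error, which is what the trader gains on each share filled in the dark. The mean squared error of a Bayesian price can never exceed the prior variance. Even so, with large pools the lit price is on average farther from the value than the opening price was.

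\section{Conclusion}\label{sec:conclusion}

We have solved a risk-neutral Kyle--Back model in which the informed trader also trades off-exchange at the lit mid-price. A regular equilibrium exists, its pricing rule is unique, and it earns as much as the best public commitment. In this model a broker can add value by giving access to venues, but not by committing to a way of using them. Without fees, greater dark capacity strictly increases the average absolute pricing error.

Several questions remain open. Our uniqueness result does not cover equilibria that are not regular. A continuum of internalized rates would require a two-dimensional version of Lemma~\ref{lem:posterior}. Inventory penalties and lit trading costs, as in \cite{MW25}, break the pathwise identity \eqref{eq:profit}, and we do not know whether $\Delta$ remains zero under them. Finally, the dark counterparties do not respond to their losses. Letting them choose a venue, as in \cite{Zhu14}, would make $\theta$ endogenous.

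\begin{thebibliography}{BBHK20}

\bibitem[Bac92]{Bac92} K.~Back. Insider trading in continuous time. \emph{Review of Financial Studies}, 5(3):387--409, 1992.

\bibitem[BB25]{BB25} D.~Bernhardt and A.~Boulatov. Strategic commitment by an informed speculator. Working paper, 2025.

\bibitem[BBHK20]{BBHK20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Annals of Probability}, 48(5):2258--2289, 2020.

\bibitem[BCEL21]{BCEL21} K.~Back, F.~Cocquemas, I.~Ekren and A.~Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518, 2021.

\bibitem[Ben71]{Ben71} V.~E. Bene\v{s}. Existence of optimal stochastic control laws. \emph{SIAM Journal on Control}, 9(3):446--472, 1971.

\bibitem[CD22]{CD22} U.~\c{C}etin and A.~Danilova. Order routing and market quality: who benefits from internalisation? arXiv:2212.07827, 2022.

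\bibitem[DM10]{DM10} B.~De Meyer. Price dynamics on a stock market with asymmetric information. \emph{Games and Economic Behavior}, 69(1):42--71, 2010.

\bibitem[ENV26]{ENV26} I.~Ekren, E.~A. Nikitopoulos and L.~Vy. Multidimensional stochastic liquidity in Kyle's model of informed trading. arXiv:2607.10934, 2026.

\bibitem[HN12]{HN12} D.~Hobson and A.~Neuberger. Robust bounds for forward start options. \emph{Mathematical Finance}, 22(1):31--56, 2012.

\bibitem[Jac85]{Jac85} J.~Jacod. Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. In \emph{Grossissements de filtrations: exemples et applications}, Lecture Notes in Mathematics 1118, pages 15--35. Springer, 1985.

\bibitem[KG11]{KG11} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.

\bibitem[KS92]{KS92} P.~Kumar and D.~J. Seppi. Futures manipulation with ``cash settlement''. \emph{Journal of Finance}, 47(4):1485--1502, 1992.

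\bibitem[KS14]{KS14} P.~Kratz and T.~Sch\"oneborn. Optimal liquidation in dark pools. \emph{Quantitative Finance}, 14(9):1519--1539, 2014.

\bibitem[KSS17]{KSS17} F.~Kl\"ock, A.~Schied and Y.~Sun. Price manipulation in a market impact model with dark pool. \emph{Applied Mathematical Finance}, 24(5):417--450, 2017.

\bibitem[Kyl85]{Kyl85} A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6):1315--1335, 1985.

\bibitem[LS01]{LS01} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I: General Theory}. Springer, second edition, 2001.

\bibitem[MW25]{MW25} T.~Mastrolia and H.~Wang. Delegation or competition: optimal liquidation across dark and lit pools with information privilege. arXiv:2509.03916, 2025.

\bibitem[QZ25]{QZ25} B.~Qiao and J.~Zhang. A new approach for the continuous time Kyle--Back strategic insider equilibrium problem. arXiv:2506.12281, 2025.

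\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1):171--176, 1958.

\bibitem[Ye11]{Ye11} M.~Ye. A glimpse into the dark: price formation, transaction cost and market share of the crossing network. Working paper, 2011.

\bibitem[Ye16]{Ye16} L.~Ye. Understanding the impacts of dark pools on price discovery. arXiv:1612.08486, 2016.

\bibitem[Zhu14]{Zhu14} H.~Zhu. Do dark pools harm price discovery? \emph{Review of Financial Studies}, 27(3):747--789, 2014.

\end{thebibliography}

\end{document}
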